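\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\re}{r_{\mathrm{e}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Flexible-step MPC for Unknown\\ Infinite-Dimensional Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible-step model predictive control is known to regulate unknown finite-dimensional linear systems because the prediction model can be falsified only finitely often. We ask whether it still works when learning never ends, as happens on an infinite-dimensional state space. Suppose that there are finitely many independent inputs, that the true system satisfies the average descent condition with a margin, and that the models are uniformly bounded and fit the data up to the disturbance level. With a short random exploration rule, we prove that the state almost surely approaches, at an exponential rate, a ball whose radius is proportional to the disturbance level. The gain does not depend on the state space or on the cost. For disturbance-free systems, we also give a scheme without tuning parameters. With bounded consistent models, it drives the state of every stabilizable system with essential spectral radius less than one exponentially to zero. No deterministic controller can do so for any other system if the orientation of the input space is unknown.
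\end{abstract}

\section{Introduction}
The simplest way to apply model predictive control (MPC) to an unknown plant is to fit a model to the data, plan with it, and fit again. Pietschner, Ebenbauer, Gharesifard, and Suttner \cite{PEGS} showed that this works for finite-dimensional linear systems when the planning is done by the flexible-step MPC of \cite{FEG}. Their proof counts dimensions. Each change of the model lowers the dimension of the set of data-consistent models, so the model is eventually constant. Their exploration input also depends on the state dimension, which fixes its order of excitation.

The motivation of \cite{PEGS} is that stabilization should not have to wait for identification. Yet the guarantee takes effect only once learning is over. This suggests a question: \emph{does the scheme stabilize a system on which learning never ends?} The situation arises for sampled partial differential equations and delay equations. It also arises for a finite-dimensional plant of unknown order, if the input-output history serves as the state.

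Related online schemes use experiments whose length grows with the state dimension \cite{GE,SWC}, or need a bound on that dimension \cite{EPY}. The method of \cite{HWQ} learns only the unstable part. Under spectral assumptions and for a random initial state, its sample size is logarithmic in the dimension. The dimension-free regret bounds of \cite{PSAB} start from a given stabilizing controller. The works \cite{Wakaiki,LM} study which data sets are informative for an infinite-dimensional system.

Adaptive control of infinite-dimensional systems usually relies on a known parametric structure \cite{SK}, or on properties such as stability or minimum phase \cite{LT}. The exception, and the closest precedent for Section~\ref{sec:4}, is the switching controller of Logemann and M{\aa}rtensson \cite{LoMa}, which searches through a list of candidate controllers. The existence of universal stabilizers for large infinite-dimensional classes is therefore known. Such a search uses no model and leaves no room for a cost function. We are not aware of a comparable result for a controller that plans with a fitted, unstructured model.

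\emph{Contributions:}
The convergence theorem of \cite{PEGS}, which allows every consistent estimator, fails in infinite dimension even for one input (Example~\ref{ex:fail}). We show that uniformly bounded models, such as the least norm estimates of \cite{PEGS}, restore convergence.

Theorem~\ref{thm:1} treats finitely many independent inputs, with the norm as Lyapunov function and a margin in the descent condition. Exploration lasts one prediction horizon. We obtain a decay rate, a disturbance gain and, if the planned inputs are bounded relative to the state, an overshoot bound in probability. None of these depends on the state space. For the modified scheme, this also provides the robustness analysis left open in \cite{PEGS}. Corollary~\ref{cor} derives an output feedback that uses a sufficiently long horizon and memory in place of a bound on the plant order. Theorem~\ref{thm:2} removes all tuning in the disturbance-free case and identifies the exact limit, namely essential spectral radius less than one.

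We borrow several ideas. The fading-memory normalization is standard in robust adaptive control \cite{IS}. Mistakes of consistent models are counted by a packing argument in \cite{HLDY}, where the parameter set is compact. Here the parameter set is not compact, and we pack the normalized data instead. Section~\ref{sec:4} uses a quantitative form of the rank-increasing inputs of \cite{vW} and a restart logic in the spirit of \cite{FB}. Its lower bound builds the system in response to the controller, as in \cite{CH}.

Section~\ref{sec:2} states the problem. Sections~\ref{sec:3} and~\ref{sec:4} contain the two algorithms and their analysis. Section~\ref{sec:5} gives examples and the output feedback, and Section~\ref{sec:6} concludes.

\section{Problem statement and components of the scheme}\label{sec:2}
Let $\X$ and $\U$ be real Banach spaces. We consider
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+d(t),\qquad t\in\mathbb{N},
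\end{equation}
with unknown bounded linear operators $A$ and $B$ and a disturbance $d$. The state is measured, and the goal is to steer it to the origin along a single trajectory.

\emph{Notation:}
As in \cite{PEGS}, $x(t)$ denotes an actual state and $x_k$ a predicted one. We equip $\X\times\U$ with the norm $|x|+|u|$ and write $z(t):=(x(t),u(t))$ and $\Theta(x,u):=Ax+Bu$. Then $\|\Theta\|=\max\{\|A\|,\|B\|\}$. A \emph{model} is a bounded linear operator $\hat\Theta=(\hat A,\hat B)$ from $\X\times\U$ to $\X$. Its trajectories are given by $x_{k+1}=\hat\Theta(x_k,\nu_k)$. A sequence $x$ converges to zero \emph{exponentially} if $\limsup_{t\to\infty}|x(t)|^{1/t}<1$. \hfill$\bullet$

The design parameters are
\begin{enumerate}[label=(C\arabic*),leftmargin=0.9cm]
\item a horizon $N$ and weights $\sigma_1,\ldots,\sigma_N>0$ whose sum is at least $1$;
\item a decay constant $\alpha\in(0,1)$;
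\item an optional input bound $\gamma\in(0,\infty]$.
\end{enumerate}
Let $\Omega_\alpha(\hat\Theta,\bar x)$ be the set of $N$-step trajectories $(x,\nu)$ of $\hat\Theta$ with $x_0=\bar x$ that satisfy the \emph{average descent condition}
\begin{equation}\label{eq:adc}
\textstyle\sum_{k=1}^N\sigma_k|x_k|\ \le\ (1-\alpha)|x_0|
\end{equation}
and, if $\gamma<\infty$, the bounds $|\nu_k|\le\gamma|x_0|$. For $\gamma=\infty$, this is the feasible set of \cite{PEGS} with the norm as generalized Lyapunov function. MPC selects an element of this set by minimizing a cost. Our results hold for every selection, so we need no assumption on the cost.

We abbreviate
\[
\rho_0:=(1-\alpha)^{1/N},\quad c_0:=\max_k\max\{1,\sigma_k^{-1}\},\quad \kappa:=c_0\rho_0^{-N}.
\]
By \eqref{eq:adc}, there is a \emph{flexible step} $\ell\in\{1,\ldots,N\}$ such that
\begin{equation}\label{eq:step}
|x_\ell|\le\rho_0^N|x_0|,\qquad |x_k|\le c_0|x_0|\quad(0\le k\le N).
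\end{equation}

\section{Flexible-step MPC with finitely many inputs}\label{sec:3}
In this section, $\U=\mathbb{R}^m$ carries the $1$-norm.

\begin{assumption}\label{ass:1}
There is $\beta>0$ with $|u|\le\beta|Bu|$ for all $u\in\U$. There is $\alpha'\in(\alpha,1)$ such that $\Omega_{\alpha'}(\Theta,\bar x)$ is nonempty for all $\bar x\in\X$.
\end{assumption}

\begin{remark}\label{rmk:par}
Suppose that $B$ is injective and that, from every $x_0$, some trajectory of $\Theta$ satisfies $\sum_{k\ge1}|x_k|\le c|x_0|$, with $c$ independent of $x_0$. The latter holds if $A+BF$ has spectral radius less than one for some bounded $F$. Then Assumption~\ref{ass:1} is satisfied with $\gamma=\infty$, $\sigma_k=1/N$, and any $N>c/(1-\alpha)$. \hfill$\bullet$
\end{remark}

\subsection{Bounded estimates}
Let $\hat\Theta_t$ be the model computed from the data available at time $t$. Fix $\rho\in(\rho_0,1)$ and a disturbance level $\delta\colon\mathbb{N}\to[0,\infty)$ with
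\begin{equation}\label{eq:delta}
\rho\,\delta(t)\le\delta(t+1)\le\delta(t).
\end{equation}
In particular, $\delta$ may be constant or zero.

\begin{assumption}\label{ass:2}
There is $M\ge\max\{1,\|\Theta\|\}$ such that, for all $t$ and all $s<t$, we have $|d(t)|\le\delta(t)$ and
\[
\|\hat\Theta_t\|\le M,\qquad |x(s+1)-\hat\Theta_tz(s)|\le\delta(s).
\]
\end{assumption}

\begin{example}\label{ex:est}
Let $\X$ be a Hilbert space and $d=0$. The least norm estimator of \cite{PEGS}, started at zero, returns $\hat\Theta_t=\Theta P_t$. Here $P_t$ is the orthogonal projection onto the span of $z(0),\ldots,z(t-1)$. Hence $\|\hat\Theta_t\|\le\sqrt{m+1}\,\|\Theta\|$, and Assumption~\ref{ass:2} holds with $\delta=0$. In general, among the models that fit the data up to $\delta$, one can take one whose norm is within $1$ of the infimum. Then $M=\|\Theta\|+1$ works. Neither estimator needs to know $M$. \hfill$\bullet$
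\end{example}

For the rest of this section, a \emph{constant} is a number that depends only on the parameters (C1)--(C3) and on $m$, $\beta$, $\alpha'$, $M$, and $\rho$. It does not depend on $\X$, $\delta$, or $x(0)$.

\subsection{Test inputs}
Let $\mathcal{T}\subset\U^N$ consist of the zero sequence and the $mN$ sequences that equal a standard basis vector at one position and vanish elsewhere. These sequences replace persistently exciting inputs. One of them exposes any model that is infeasible at the current state.

\begin{lemma}\label{lem:test}
Under Assumption~\ref{ass:1}, there is a constant $\eta_0>0$ with the following property. If $\Omega_\alpha(\hat\Theta,\bar x)$ is empty, then, for some $v\in\mathcal{T}$, the trajectories of $\Theta$ and $\hat\Theta$ from $\bar x$ under the input $|\bar x|v$ differ by more than $\eta_0|\bar x|$ at some step $k\le N$.
\end{lemma}
\begin{proof}
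The zero trajectory is feasible for $\bar x=0$, so we may scale to $|\bar x|=1$. Let $D(\nu)\in\X^N$ be the difference of the two trajectories under the input $\nu$, measured in the maximum norm. The map $D$ is affine. Take $(x,\nu)\in\Omega_{\alpha'}(\Theta,\bar x)$. By \eqref{eq:step},
\[
\textstyle\sum_k|\nu_k|\le\beta\sum_k|x_{k+1}-Ax_k|\le N\beta(1+M)c_0=:g.
\]
Set $\eta_0:=(\alpha'-\alpha)/((1+2g)\sum_k\sigma_k)$. If $|D(v)|\le\eta_0$ for all $v\in\mathcal{T}$, then $|D(\nu)|\le(1+2g)\eta_0$. The trajectory of $\hat\Theta$ under $\nu$ then belongs to $\Omega_\alpha(\hat\Theta,\bar x)$, a contradiction.
\end{proof}

\subsection{Algorithm and main result}
After every applied input, the time $t$ is incremented, the state is measured, and the model is updated.

\begin{algorithm}[finitely many inputs]\label{alg:1} $ $
\begin{enumerate}[nolistsep,label=\arabic*:,leftmargin=0.5cm]
\item If $\Omega_\alpha(\hat\Theta_t,x(t))$ is empty, go to 3.
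\item Select $(x,\nu)\in\Omega_\alpha(\hat\Theta_t,x(t))$ and $\ell$ as in \eqref{eq:step}. Apply $\nu_0,\ldots,\nu_{\ell-1}$ and go to 1.
\item Draw $v\in\mathcal{T}$ uniformly at random. Set $\nu:=|x(t)|v$ and $\ell:=N$. Apply $\nu_0,\ldots,\nu_{\ell-1}$ and go to 1.
\end{enumerate}
\end{algorithm}
We assume that all selections are measurable and that each draw is independent of everything that precedes it. The disturbance may depend on the past.

\begin{theorem}\label{thm:1}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold. There are constants $\Gamma$ and $\bar h$ such that, for every $x(0)$, system \eqref{eq:sys} under Algorithm~\ref{alg:1} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=0.7cm]
\item Almost surely, there is $C<\infty$ such that
\[
|x(t)|\le\max\{C\rho^t,\ \Gamma\delta(t)\}\quad\text{for all }t.
\]
\item If $\gamma<\infty$, there is a random integer $h\ge0$ with $\mathbb{E}[h]\le\bar h$ such that
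\[
|x(t)|\le\Gamma^{h+1}\max\{\rho^t|x(0)|,\ \delta(t)\}\quad\text{for all }t.
\]
\end{enumerate}
\end{theorem}

We first establish a substitute for the dimension count. An \emph{iteration} is a pass from line 1 back to line 1. For a number $\Lambda\ge1$, define
\[
w(t):=\max\big\{\Lambda\delta(t),\ \max_{s\le t}\rho^{t-s}|x(s)|\big\}.
\]
By \eqref{eq:delta},
\begin{equation}\label{eq:w}
w(t+1)=\max\{\rho w(t),\ |x(t+1)|,\ \Lambda\delta(t+1)\}.
\end{equation}
If $u(t)$ is applied in the iteration that starts at time $\tau$, let
\[
e(t):=x(t+1)-\hat\Theta_\tau z(t).
\]
An iteration is \emph{$\varepsilon$-surprising} if $|e(t)|>\varepsilon w(t+1)$ at one of its steps $t$. The model may be falsified at every step, but only a bounded number of these errors are significant.

\begin{lemma}\label{lem:count}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For every constant $\varepsilon\in(0,1)$, there are constants $\Lambda\ge1/\varepsilon$ and $P$ such that every run has at most $P$ $\varepsilon$-surprising iterations.
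\end{lemma}
\begin{proof}
The space $\mathcal{R}_q:=\sum_{i<q}A^iB\U$ has dimension at most $qm$. Starting from any $\bar x$, concatenate flexible steps of the true model $\Theta$. By \eqref{eq:step}, the resulting state at time $q$ has norm at most $\kappa\rho_0^q|\bar x|$. It lies in $A^q\bar x+\mathcal{R}_q$, so
\begin{equation}\label{eq:mod}
\dist(A^q\bar x,\mathcal{R}_q)\le\kappa\rho_0^q|\bar x|.
\end{equation}

By \eqref{eq:w}, both $|x(s)|$ and $\Lambda\delta(s)$ are at most $\rho^{s-t-1}w(t+1)$ for $s\le t+1$. Since $Bu(t)=x(t+1)-Ax(t)-d(t)$, it follows that
\[
|z(t)|\le R\,w(t+1),\qquad R:=\tfrac1\rho+\beta\big(1+\tfrac{M+1}{\rho}\big).
\]
In each $\varepsilon$-surprising iteration, mark one step $t$ with $|e(t)|>\varepsilon w(t+1)$. Then $w(t+1)>0$, since otherwise $e(t)=0$. Put $\zeta(t):=z(t)/w(t+1)$. For $t\ge q$,
\[
\textstyle x(t)\in A^qx(t-q)+\sum_{i<q}A^id(t-1-i)+\mathcal{R}_q,
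\]
and \eqref{eq:mod} gives
\begin{equation}\label{eq:near}
\dist(\zeta(t),\mathcal{R}_q\times\U)\le\rho^{-q-1}\big(\kappa\rho_0^q+qM^q/\Lambda\big).
\end{equation}
Let $\eta:=\varepsilon/(12M)$. Since $\rho_0<\rho$, we can choose first $q$ and then $\Lambda\ge6/(\rho\varepsilon)$ so that the right-hand side of \eqref{eq:near} is less than $\eta$.

Let $s<t$ be marked steps, and let $\tau$ be the start of the iteration of $t$. Then $s<\tau$, so $|(\Theta-\hat\Theta_\tau)z(s)|\le2\delta(s)$. From $e(t)=(\Theta-\hat\Theta_\tau)z(t)+d(t)$, we obtain
\[
\varepsilon<\frac{|e(t)|}{w(t+1)}\le2M|\zeta(t)-\zeta(s)|+\frac{3}{\rho\Lambda}.
\]
Hence $|\zeta(t)-\zeta(s)|>3\eta$. By \eqref{eq:near}, the marked steps $t\ge q$ yield points of $\mathcal{R}_q\times\U$ with norms at most $R+\eta$ and mutual distances greater than $\eta$. A comparison of volumes bounds their number by $(3+2R/\eta)^{(q+1)m}$. Adding $q$ gives $P$.
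\end{proof}

\emph{Proof of Theorem~\ref{thm:1}:}
Define $c_1:=\max\{c_0,2M^N\}$ and
\[
c_2:=2c_1NM^N,\qquad c_3:=c_2(1+2c_1/\eta_0).
\]
Fix a constant $\varepsilon\in(0,1)$ such that
\begin{equation}\label{eq:eps}
NM^N\varepsilon\le\tfrac12,\qquad \rho_0^N+\kappa c_3\varepsilon\le\rho^N,
\end{equation}
and take $\Lambda$ and $P$ from Lemma~\ref{lem:count}. Consider an iteration with start $\tau$ and length $\ell$. Let $x_0,\ldots,x_\ell$ be the trajectory of $\hat\Theta_\tau$ from $x(\tau)$ under the applied inputs. In both line 2 and line 3, we have $|x_k|\le c_1|x(\tau)|$.

First, suppose that the iteration is not $\varepsilon$-surprising. The deviation $\Delta_k:=x(\tau+k)-x_k$ satisfies $\Delta_0=0$ and $\Delta_{k+1}=\hat A_\tau\Delta_k+e(\tau+k)$. Hence $|\Delta_k|\le NM^N\varepsilon\bar w$, where $\bar w:=\max_{0\le k\le\ell}w(\tau+k)$. By \eqref{eq:delta}, \eqref{eq:w}, and \eqref{eq:eps}, we have $\bar w\le c_1w(\tau)+\bar w/2$. Therefore
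\begin{equation}\label{eq:dev}
|\Delta_k|\le c_2\varepsilon w(\tau)\qquad(0\le k\le\ell).
\end{equation}

Next, call an iteration a \emph{large exploration} if it uses line 3 and $\eta_0|x(\tau)|\ge2c_2\varepsilon w(\tau)$. This property is determined before the draw. With conditional probability at least $1/(mN+1)$, a sequence $v$ as in Lemma~\ref{lem:test} is drawn. Within the iteration, the disturbance moves the state by at most $NM^N\delta(\tau)\le c_2\varepsilon w(\tau)$. For such a $v$, the bound \eqref{eq:dev} is therefore violated, and the iteration is $\varepsilon$-surprising. Summing over all iterations shows that the expected number of large explorations is at most $(mN+1)P$.

Call an iteration \emph{bad} if it is $\varepsilon$-surprising or a large exploration. The number $h$ of bad iterations satisfies $\mathbb{E}[h]\le\bar h:=(mN+2)P$. Every other iteration satisfies
\begin{align*}
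|x(\tau+k)|&\le c_0|x(\tau)|+c_3\varepsilon w(\tau)\qquad(1\le k\le\ell),\\
|x(\tau+\ell)|&\le\rho_0^N|x(\tau)|+c_3\varepsilon w(\tau).
\end{align*}
For line 2, this follows from \eqref{eq:step} and \eqref{eq:dev}. For line 3, we even have $|x(\tau+k)|\le c_1|x(\tau)|+c_2\varepsilon w(\tau)\le c_3\varepsilon w(\tau)$.

Define $L(t):=\max\{w(t),\kappa|x(t)|\}$. By \eqref{eq:eps}, the last two displayed inequalities imply
\begin{equation}\label{eq:in}
\max\big\{\kappa|x(\tau+\ell)|,\ \max_{1\le k\le\ell}|x(\tau+k)|\big\}\le\rho^NL(\tau).
\end{equation}
Together with \eqref{eq:delta} and \eqref{eq:w}, this gives
\begin{equation}\label{eq:lyap}
L(\tau+\ell)\le\max\{\rho^\ell L(\tau),\ \Lambda\delta(\tau+\ell)\}.
\end{equation}
Almost surely, $h$ is finite. By \eqref{eq:lyap} and \eqref{eq:delta}, there is then $C$ with $L(\tau)\le\max\{C\rho^\tau,\Lambda\delta(\tau)\}$ at every start $\tau$ after the last bad iteration. Inequality \eqref{eq:in} covers the intermediate times, and enlarging $C$ covers the finitely many earlier ones. This proves (i) for any $\Gamma\ge\Lambda$.

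If $\gamma<\infty$, all inputs of an iteration have norm at most $\max\{\gamma,1\}|x(\tau)|$. By \eqref{eq:sys}, there is then a constant $c_4\ge1$ such that \eqref{eq:in} and \eqref{eq:lyap} hold in bad iterations with $c_4L(\tau)$ in place of $L(\tau)$. Induction gives
\[
|x(t)|\le c_4^h\max\{\kappa\rho^t|x(0)|,\ \Lambda\delta(t)\}.
\]
This proves (ii) with $\Gamma:=\max\{c_4,\kappa,\Lambda\}$. \hfill$\blacksquare$

\begin{remark}
For $\delta=0$, every $\rho\in(\rho_0,1)$ is admissible, so $\limsup|x(t)|^{1/t}\le\rho_0$ almost surely. This is the rate that \eqref{eq:adc} guarantees for a known system. Bounded measurement noise $\omega$ is also covered, because $x+\omega$ satisfies \eqref{eq:sys} with the disturbance $d(t)+\omega(t+1)-A\omega(t)$. The constants are large, and we do not claim that they are sharp. \hfill$\bullet$
\end{remark}

\section{Flexible-step MPC without tuning}\label{sec:4}
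We now drop Assumption~\ref{ass:1}. In this section, $d=0$, and $\U$ is a separable Hilbert space with a finite or infinite orthonormal basis $b_1,b_2,\ldots$ We call $(A,B)$ \emph{stabilizable} if every initial state admits an input for which $x(t)\to0$.

\subsection{The essential spectral radius}
Spectra refer to the complexification. Let $\re(A)$ be the essential spectral radius of $A$, which is zero if $\dim\X<\infty$. For a bounded operator $T$ on $\X$, define
\[
\chi(T):=\inf_{\mathcal{F}}\sup_{|x|\le1}\dist(Tx,\mathcal{F}),
\]
where $\mathcal{F}$ ranges over the finite-dimensional subspaces. This is the Hausdorff measure of noncompactness of $T$. We use two classical facts \cite{Nussbaum,LS}:
\begin{enumerate}[label=(E\arabic*),leftmargin=0.9cm]
\item $\re(A)=\lim_{q\to\infty}\chi(A^q)^{1/q}$;
\item for $r>\re(A)$, the spectrum of $A$ in $\{|\lambda|\ge r\}$ is finite, and its spectral projection has finite rank.
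\end{enumerate}
The set $K:=\{\sum_ia_ib_i:|a_i|\le2^{-i}\}$ is compact, convex, and symmetric, and its span is dense in $\U$.

\begin{lemma}\label{lem:J}
Let $(A,B)$ be stabilizable with $\re(A)<1$. There is a positive integer $J$ such that, from every $x_0$ with $|x_0|\le1$, some trajectory of $\Theta$ with inputs in $JK$ satisfies $\frac1J\sum_{k=1}^J|x_k|\le\frac18$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projection for $\{|\lambda|\ge1\}$. It is real and has finite rank by (E2). The system $(A|_{\Pi\X},\Pi B)$ is stabilizable and has no eigenvalue in the open unit disc, so it is controllable. For large $m$, the vectors $\Pi Bb_1,\ldots,\Pi Bb_m$ span $\Pi B\U$. Hence $\Pi x_0$ can be steered to zero in $\dim\Pi\X$ steps by inputs that lie in the span of $b_1,\ldots,b_m$ and depend linearly on $\Pi x_0$. Apply the zero input afterwards. The restriction of $A$ to $\ker\Pi$ has spectral radius less than one. Thus there is $c$ with $\nu_k\in cK$ and $\sum_{k\ge1}|x_k|\le c$ whenever $|x_0|\le1$. Take $J\ge8c$.
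\end{proof}

\subsection{Algorithm and characterization}
We use uniform weights and measure descent against an envelope $\mu$. Let $\Omega^j(\hat\Theta,\bar x,\mu)$ be the set of $j$-step trajectories $(x,\nu)$ of $\hat\Theta$ from $\bar x$ such that
\[
\textstyle\frac1j\sum_{k=1}^j|x_k|\le\frac{\mu}{4},\qquad \nu_0,\ldots,\nu_{j-1}\in j\mu K.
\]
Let $\mathcal{S}_t$ be the span of $z(0),\ldots,z(t-1)$.

\begin{algorithm}[no tuning parameters]\label{alg:2} $ $
\begin{enumerate}[nolistsep,label=\arabic*:,leftmargin=0.5cm]\setcounter{enumi}{-1}
\item Set $t:=0$ and $n:=0$.
\item Increment $n$. Let $\mu\ge1$ be minimal such that $|x(s)|\le\mu$ for $s\le t$ and $u(s)\in\mu K$ for $s<t$. Apply an input $u\in\mu K$ that maximizes $\dist((x(t),u),\mathcal{S}_t)$. With the new state, set $\mu:=\max\{\mu,|x(t)|\}$.
\item If $|x(t)|>\mu$, or if $\Omega^j(\hat\Theta_t,x(t),\mu)$ is empty for all $j\in\{1,\ldots,n\}$, go to 1.
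\item Take the least $j$ for which this set is nonempty. Select an element $(x,\nu)$ and $\ell\in\{1,\ldots,j\}$ with $|x_\ell|\le\mu/4$. Apply $\nu_0,\ldots,\nu_{\ell-1}$, set $\mu:=2^{-\ell/n}\mu$, and go to 2.
\end{enumerate}
\end{algorithm}

By a \emph{controller} we mean any sequence of maps $(x(0),\ldots,x(t))\mapsto u(t)$. It may be designed with full knowledge of $A$ and $B$. An unknown orthogonal operator $W$ on $\U$ represents an unknown orientation of the inputs.

\begin{theorem}\label{thm:2}
Let $d=0$. The following are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=0.7cm]
\item $(A,B)$ is stabilizable and $\re(A)<1$.
\item For all orthogonal $W$, all $x(0)$, and all estimates satisfying Assumption~\ref{ass:2} with $\delta=0$, Algorithm~\ref{alg:2} applied to $(A,BW)$ executes line 1 only finitely often, and the state and input converge to zero exponentially.
\item Some controller makes the state of $(A,BW)$ converge to zero exponentially for all orthogonal $W$ and all $x(0)$.
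\end{enumerate}
Moreover, for every $(A,B)$ and every controller, there are $W$ and $x(0)$ such that $\limsup_{t\to\infty}|x(t)|^{1/t}\ge\re(A)$.
\end{theorem}
\begin{proof}
\emph{(a) implies (b).} Condition (a) is unchanged if $B$ is replaced by $BW$, so we may take $W=I$. If line 1 is executed finitely often, then $n$ is eventually constant and $\mu$ decays like $2^{-t/n}$. From then on, line 2 is visited at least every $n$ steps with $|x(t)|\le\mu$, and the inputs lie in $n\mu K$. The claimed convergence follows. Suppose therefore, for a contradiction, that line 1 is executed infinitely often.

Fix $\rho\in(\re(A),1)$. In this proof, let $w(t)\ge\rho^t$ be minimal such that
\begin{align*}
\rho^{t-s}|x(s)|&\le w(t)&&(s\le t),\\
\rho^{t-1-s}u(s)&\in w(t)K&&(s<t).
\end{align*}
For $t\ge q$, the vector $x(t)/w(t)$ belongs to
\[
\textstyle\rho^{-q}A^q\{x:|x|\le1\}+\sum_{i<q}\rho^{-i}A^iBK.
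\]
The second summand is compact. By (E1), for large $q$, the first lies arbitrarily close to a bounded subset of a finite-dimensional space. Hence the vectors $x(t)/w(t)$ form a totally bounded set, and the closure $\mathcal{C}$ of
\[
\{\lambda x(t)/w(t):t\in\mathbb{N},\ 0\le\lambda\le1\}
\]
is compact.

Let $\mathcal{S}$ be the closure of $\bigcup_t\mathcal{S}_t$, and let $\mathcal{Y}$ be the closed span of all $x(t)$. On compact subsets of $\mathcal{S}$, the functions $\dist(\cdot,\mathcal{S}_t)$ tend to zero uniformly. Whenever $u(t)$ is chosen in line 1, we have $w(t)\le\mu$. So $z(t)/\mu$ lies in the compact set $(\mathcal{C}\times K)\cap\mathcal{S}$. For $v\in K$, the vector $(0,v)$ is half the difference of $(x(t)/\mu,v)$ and $(x(t)/\mu,-v)$. The choice of $u(t)$ thus gives
\[
\dist((0,v),\mathcal{S}_t)\le\dist(z(t)/\mu,\mathcal{S}_t),
\]
and the right-hand side tends to zero along these times. Hence $\{0\}\times\U\subset\mathcal{S}$, and so $\mathcal{S}=\mathcal{Y}\times\U$.

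Since $\Theta z(t)=x(t+1)$, we have $\Theta\mathcal{S}\subset\mathcal{Y}$. Thus all state-input pairs on a trajectory of $\Theta$ that starts in $\mathcal{Y}$ belong to $\mathcal{S}$. Take $J$ from Lemma~\ref{lem:J}. The pairs on $J$-step trajectories of $\Theta$ with initial state in $2J\mathcal{C}$ and inputs in $JK$ form a compact subset of $\mathcal{S}$. On this set, $\hat\Theta_t\to\Theta$ uniformly, because
\[
|(\hat\Theta_t-\Theta)z|\le2M\dist(z,\mathcal{S}_t).
\]
Since $\|\hat A_t\|\le M$, induction over the $J$ steps yields a time $t_1$ with the following property.
\begin{itemize}[leftmargin=0.7cm]
\item[($*$)] For $t\ge t_1$, the trajectories of $\hat\Theta_t$ and $\Theta$ from a common state in $2J\mathcal{C}$, under common inputs in $JK$, differ by at most $1/8$ during the first $J$ steps.
\end{itemize}

Consider an execution of line 1 after $t_1$ with $n\ge J$ and $2^{-1/n}\ge\rho$. We claim that every later visit to line 2 satisfies
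\begin{equation}\label{eq:inv}
|x(t)|\le\mu,\qquad w(t)\le2J\mu,
\end{equation}
and is followed by line 3. At the first visit, $|x(t)|\le w(t)\le\mu$. Now suppose that \eqref{eq:inv} holds. Then $x(t)/\mu$ lies in $2J\mathcal{C}$ and has norm at most one. By Lemma~\ref{lem:J} and ($*$), the set $\Omega^J(\hat\Theta_t,x(t),\mu)$ is nonempty. So line 3 is executed with some $j\le J$. Its inputs lie in $J\mu K$, and its predicted states satisfy $|x_k|\le J\mu/4$ for $k\ge1$. By ($*$),
\[
|x(t+k)|\le J\mu\quad(1\le k\le\ell),\qquad |x(t+\ell)|\le\tfrac38\mu.
\]
The new envelope $\mu'=2^{-\ell/n}\mu$ is at least $\max\{\mu/2,\rho^\ell\mu\}$. Hence $|x(t+\ell)|\le\mu'$ and
\[
w(t+\ell)\le\max\{\rho^\ell w(t),\ J\mu\}\le2J\mu'.
\]
This proves the claim. Line 1 is never executed again, which is the desired contradiction.

\emph{(b) implies (c).} Use Algorithm~\ref{alg:2} with the second estimator of Example~\ref{ex:est} and with fixed selection rules.

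\emph{The last assertion.} We may assume $\re(A)>0$. If $\dim\U<\infty$, put $\U_t:=\U$. Otherwise, let $\U_t$ be the span of $b_1,\ldots,b_{2t+2}$. The space $\mathcal{F}_t:=\sum_{s<t}A^{t-1-s}B\U_s$ is finite-dimensional. Let $T_t$ be $A^t$ followed by the quotient map $\X\to\X/\mathcal{F}_t$. Then $\|T_t\|\ge\chi(A^t)$, which is positive for large $t$. The operators $tT_t/\|T_t\|$ are not uniformly bounded. By the Banach--Steinhaus theorem, there is $x(0)$ such that
\begin{equation}\label{eq:low}
\dist(A^tx(0),\mathcal{F}_t)\ge\chi(A^t)/t
\end{equation}
for infinitely many $t$.

We now find $W$ such that $Wu(t)\in\U_t$ for all $t$ in closed loop. If $\dim\U<\infty$, take $W=I$. Otherwise, we construct linear isometries $Q_t\colon\U_t\to\U$ together with the trajectory, starting from $\U_{-1}:=\{0\}$. Given $x(0),\ldots,x(t)$, the controller returns $u(t)$. Since $\dim\U_t=\dim\U_{t-1}+2$, we can extend $Q_{t-1}$ to an isometry $Q_t$ whose range contains $u(t)$ and $b_{t+1}$. Set $x(t+1):=Ax(t)+BQ_t^{-1}u(t)$. The domains and the ranges of the $Q_t$ have dense unions, so the $Q_t$ extend to an orthogonal operator $Q$. For $W:=Q^{-1}$, the constructed sequence is the closed-loop trajectory of $(A,BW)$. It satisfies $x(t)\in A^tx(0)+\mathcal{F}_t$. The assertion follows from \eqref{eq:low} and (E1).

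\emph{(c) implies (a).} Stabilizability is immediate, and the last assertion gives $\re(A)<1$.
\end{proof}

\begin{remark}
If $\dim\U<\infty$, the last implication uses only $W=I$. It then reduces to the familiar fact that finitely many inputs cannot move the essential spectrum. Thus Algorithm~\ref{alg:2} handles every system with finitely many inputs that can be stabilized exponentially with full model knowledge. We claim neither Lyapunov stability nor robustness for this algorithm. \hfill$\bullet$
\end{remark}

\section{Examples and output feedback}\label{sec:5}

\begin{example}[endless learning]\label{ex:fail}
Let $\X=\ell^2$, $\U=\mathbb{R}$,
\[
A=\operatorname{diag}(2,\tfrac12,\tfrac13,\ldots),\qquad Bu=(u,0,0,\ldots).
\]
Assumption~\ref{ass:1} holds with $N=1$, $\sigma_1=1$, $\gamma=\infty$, and $\alpha<\alpha'=1/2$. Let all entries of $x(0)$ be nonzero. For $i\ge2$, the $i$th entry is multiplied by $1/i$ at each step, whatever the input. A nonzero polynomial has finitely many roots, so the states $x(t)$ are linearly independent.

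A least norm estimate has finite rank and cannot reproduce all these states. It therefore changes infinitely often, and the argument of \cite{PEGS} does not apply. Theorem~\ref{thm:1} nevertheless gives exponential convergence almost surely.

On the other hand, independence allows us to choose, at every time $t$, a consistent model with $\hat A_tx(t)=0$. Each such model is falsified at the next step, so this choice is admissible in \cite{PEGS}. The zero input is then always feasible, and it minimizes the input energy. For this cost, exploration is never triggered and the first entry of the state grows like $2^t$. The bound on $\|\hat\Theta_t\|$ cannot be dropped. \hfill$\bullet$
\end{example}

\begin{example}[infinitely many inputs]
Let $\X=\U=\ell^2$, $A=2I$, and $B=I$. Every system $(A,BW)$ can be steered to zero in one step if $W$ is known. By Theorem~\ref{thm:2}, every controller produces an unbounded trajectory for some $W$ and $x(0)$. In contrast, $\re(A)=0$ if a power of $A$ is compact, as for a sampled heat equation on a bounded interval or a sampled retarded delay equation. For such systems, stabilizability alone suffices. \hfill$\bullet$
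\end{example}

Finally, we remove the need to measure the state. Consider a plant
\begin{equation}\label{eq:plant}
\xi(t+1)=A_p\xi(t)+B_pu(t),\qquad y(t)=C_p\xi(t),
\end{equation}
on an unknown Banach space, with bounded operators, $u(t)\in\mathbb{R}^m$, and $y(t)\in\mathbb{R}^r$. For $\theta\in(0,1)$, let $\X$ be the space of sequences $x=(y^k,u^k)_{k\ge0}$ with finite norm $\sum_k\theta^k(|y^k|+|u^k|)$. As the state, take the history
\[
x(t):=\big(y(t-k),u(t-1-k)\big)_{k\ge0},
\]
padded with zeros at negative times. Let $\hat\Theta_t$ be a model for which
\begin{equation}\label{eq:fit}
\|\hat\Theta\|+\max_{s<t}\theta^{-s}|x(s+1)-\hat\Theta z(s)|
\end{equation}
is within $1$ of its infimum. The data are finitely supported, so it suffices to minimize over finite matrices.

\begin{corollary}\label{cor}
Suppose that there are bounded operators $F$ and $H$ such that $A_p+B_pF$ has spectral radius less than $1$ and $A_o:=A_p-HC_p$ has spectral radius less than $\theta$. Let $\alpha\in(0,1)$, $\gamma=\infty$, and $\sigma_k=1/N$. For all sufficiently large $N$ and every $\xi(0)$, Algorithm~\ref{alg:1} applied to the history makes $\xi(t)$ converge to zero exponentially, almost surely.
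\end{corollary}
\begin{proof}
The operator $Ex:=\sum_{k\ge0}A_o^k(Hy^{k+1}+B_pu^k)$ is bounded on $\X$. If $x^+$ is obtained by prepending a pair $(y,u)$ to $x$, then
\begin{equation}\label{eq:obs}
Ex^+=A_oEx+Hy^0+B_pu.
\end{equation}
Define $\Theta(x,u)$ by prepending $(C_p(A_oEx+Hy^0+B_pu),u)$ to $x$. This operator is bounded, and its input part is injective. By \eqref{eq:plant} and \eqref{eq:obs}, we have $\xi(t)=Ex(t)+A_o^t\xi(0)$. So the history satisfies \eqref{eq:sys} with $|d(t)|=|C_pA_o^{t+1}\xi(0)|\le c\,\theta^t$ for some $c$.

Along any trajectory of $\Theta$, we have $y^0=C_pEx$ from the first step on. Then \eqref{eq:obs} reads $Ex^+=A_pEx+B_pu$. Under the feedback $u=FEx$, the prepended pairs thus decay exponentially, uniformly for $|x_0|\le1$. The same holds for the state, because $|x^+|=\theta|x|+|y|+|u|$. By Remark~\ref{rmk:par}, Assumption~\ref{ass:1} holds for large $N$.

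The value of \eqref{eq:fit} at $\Theta$ is at most $\|\Theta\|+c$. Hence Assumption~\ref{ass:2} holds with $M:=\|\Theta\|+c+1$ and $\delta(t):=M\rho^t$, for any $\rho\in(\max\{\theta,\rho_0\},1)$. By Theorem~\ref{thm:1}(i), $x(t)$ almost surely converges to zero exponentially, and so does $\xi(t)$.
\end{proof}

\section{Conclusions}\label{sec:6}
Flexible-step MPC does not need learning to end. When the essential spectrum is stable and the inputs are suitably confined, the normalized data stay close to a finite-dimensional set, on which bounded consistent models become accurate. This replaces the dimension count of \cite{PEGS} and leaves the choice of the cost free. We have not determined the best constants in Theorem~\ref{thm:1}. It also remains open whether its dimension-free disturbance gain can be achieved without tuning parameters.

\end{document}
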